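# On the Communication Cost of Eigenvalues in Distributed Stochastic PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed stochastic PCA, each of many machines holds $n$ i.i.d. samples from a distribution on $\mathbb R^d$, and a server must learn the top of the spectrum of the covariance matrix from short messages. Distributed averaging estimates the eigenvalues, and locates a gap of size $\Delta$ among them, when $n$ is sufficiently large compared with $d/\Delta^2$. We show that below this sample size, *one eigenvalue costs almost as much as the entire covariance matrix*. If $n\le d^{1-\varepsilon}/\Delta^2$, then estimating the top eigenvalue within $\Delta$ takes $d^{2-\varepsilon}\min(n,d)/(n\Delta^2)$ bits. This holds for well-conditioned Gaussian data, arbitrary messages, any number of machines and any constant number of rounds. Pooling the data matches the bound up to a factor $d^{\varepsilon}\log d$. With fewer bits, the location of the gap can essentially only be guessed. For a single round we also obtain bounds that are tight up to polylogarithmic factors.

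## 1 Introduction

Principal Component Analysis (PCA) describes a dataset by a few directions and the variances along them. The variances are the eigenvalues of the covariance matrix. They tell us whether the data has dominant directions at all, and how many to keep.

In the stochastic version of the problem, the points are drawn from an unknown distribution. For a Gaussian with bounded covariance, $O(d/\Delta^2)$ samples stored in one place determine every eigenvalue to within $\Delta$.

When the samples are spread over machines, the standard approach is to average small local summaries. Garber et al. [8] analyzed it for the top eigenvector, and Fan et al. [6] for the top $k$-dimensional subspace. Bhaskara and Wijewardena [2] let each machine send its best rank-$k$ approximation. The server can then also estimate the eigenvalues, and find an eigenvalue gap whose position is known only roughly. Yan and Hu [15] study distributed eigenvalue estimators in spiked models.

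For bounded covariances and a gap of size $\Delta$, the guarantees of [2] need $n$ to be at least of order $d/\Delta^2$ in the worst case. At that sample size a single machine can already see the gap. We ask what happens when the gap is visible only to the machines together.

### 1.1 Problem setup and motivation

We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of the covariance matrix $A$, and $\Delta_k=\lambda_k-\lambda_{k+1}$. The norm $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm for vectors and tensors. The Frobenius norm is $\|\cdot\|_F$. Let $\mathcal A=\{A: I/3\preceq A\preceq 3I\}$.

**Formal setting.** Each machine has $n$ independent samples from $N(0,A)$. The number of machines is unlimited, and there are $R$ rounds. In each round, the server uses the transcript so far to choose which machines speak and how many bits each sends. A message is an arbitrary function of the sender's samples, of random coins, and of the whole transcript of earlier rounds. The *cost* $T$ is the largest possible total number of bits sent by the machines. Broadcasts by the server and shared randomness are free. Distributed averaging has $R=1$.

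**Motivation.** An eigenvalue is a single number, so there is no evident reason to send even one vector in order to learn it. The i.i.d. assumption also gives the machines real power. Each can compute an unbiased estimate of $\mathrm{Tr}(A^i)$ for $i\le n$ [9], and with enough machines the average of these scalars is as accurate as we like. One might therefore hope to find the eigenvalues, and the right $k$, much more cheaply than $A$ itself.

Known lower bounds leave room for this. The closest one in our model is due to Dagan and Shamir [4]. They show that detecting one correlation of size $\Delta$ takes $\widetilde\Omega(d^2/(n\Delta^2))$ bits in any number of rounds. For Gaussian data they assume $n\gtrsim d^6$ and $\Delta\le\widetilde O(n^{-1/2})$. Their bound is smaller than the cost of pooling by a factor of $d$. Rahmani et al. [14] prove nearly tight bounds for estimating the whole matrix when the *coordinates* are split among the machines.

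Our setting also differs from those with adversarial inputs. Li and Woodruff [12] show that a *linear* sketch for the operator norm needs $\Omega(d^2)$ measurements, a bound they credit to Regev for constant accuracy. Yang [16] obtains nearly quadratic bounds for Schatten norms, for linear sketches and turnstile streams. Zhang et al. [17] study counting the large eigenvalues of an arbitrarily distributed matrix. These results do not cover nonlinear messages computed from i.i.d. data. A conclusion analogous to ours, in a different model, was recently proved for the number of copies needed to learn the spectrum of a quantum state [7].

### 1.2 Our contributions

Up to a logarithm, all of $A$ can be estimated within $\Delta$ in operator norm, in one round, at cost
$$T^*=\frac{d^2\min(n,d)}{n\Delta^2}.$$

Theorem 1 and its corollaries show that for $n\le d^{1-\varepsilon}/\Delta^2$, a protocol with a constant number of rounds and cost below $d^{-\varepsilon}T^*$ learns essentially nothing about the top of the spectrum. It cannot estimate $\lambda_1$ or locate a gap. It cannot even distinguish no outlying eigenvalues from $\Omega(d)$ of them.

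For example, fix a small constant $\Delta$. Estimating $\lambda_1$ costs $O(1)$ bits when $n\ge Cd$, since one machine can do it alone. It costs $d^{2\pm o(1)}$ bits when $n\le d^{0.99}$.

*Remark.* Some restriction on the rounds is necessary. For constant $\Delta$ and $n\le d$, the power method on $O(d/n)$ machines uses $O(\log d)$ rounds and $O((d^2/n)\log^2 d)$ bits.

Theorem 8 concerns the one-round model of [2]. For $\Delta\le1/\mathrm{polylog}(d)$, it replaces the loss $d^{\varepsilon}$ by a polylogarithmic factor. It also gives the bound $d^{-\varepsilon}T^*$ as soon as $n$ is a polylogarithmic factor below $d/\Delta^2$.

We do not determine the cost within a polylogarithmic factor of this threshold, or for a number of rounds between constant and logarithmic.

## 2 Eigenvalues versus the whole matrix

Our benchmark, for $n\le d/\Delta^2$, is distributed averaging with no truncation.

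---

**Algorithm 1** Pooling (accuracy $\Delta$)

**Local:** Each of $\lceil Cd/(n\Delta^2)\rceil$ machines sends its samples or its empirical covariance matrix, whichever is smaller, using $O(\log(d/\Delta))$ bits per entry.

**Server:** Average the empirical covariance matrices, and output the eigenvalues of the average.

---

The cost is $O(T^*\log(d/\Delta))$. By the standard bound for Gaussian sample covariances, the average is within $\Delta$ of $A\in\mathcal A$ in operator norm with high probability.

### 2.1 Lower bounds for eigenvalue estimation and for imprecise $k$

Let $\Lambda(y)=\big(y/2+\sqrt{1+y^2/4}\big)^2$. Then $\Lambda(0)=1$, $\Lambda(1)<3$, and $1\le\Lambda'\le3$ on $[0,1]$.

**Theorem 1.** *Fix $R\ge1$ and $\varepsilon,\eta\in(0,1/2)$. There is $c>0$ such that, for all large $d$ and all $\theta\in[d^{-1/\varepsilon},1/\varepsilon]$, there are distributions $\mu_0,\dots,\mu_{\lfloor cd\rfloor}$ on covariance matrices with the following properties.*

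*(a) With probability at least $1-e^{-cd}$, a matrix drawn from $\mu_k$ satisfies $\lambda_d=1/\lambda_1$ and*
$$\Lambda((1-\eta)\theta)\le\lambda_i\le\Lambda((1+\eta)\theta)\quad(i\le k),\qquad 1\le\lambda_i\le\Lambda(\eta\theta)\quad(k<i\le d/2).$$

*(b) Suppose that*
$$n\theta^2\le d^{1-\varepsilon},\qquad T(n+d)\theta^2\le d^{3-\varepsilon}.\tag{1}$$
*For every $R$-round protocol of cost $T$, the laws of its transcript and coins under any two of the $\mu_k$ are within $d^{-2}$ in total variation.*

In the corollaries, $R$ and $\varepsilon$ are fixed, $d$ is large, $d^{-1/\varepsilon}\le\Delta\le1/4$, and $n\le d^{1-\varepsilon}/\Delta^2$.

**Corollary 2.** *An $R$-round protocol that estimates $\lambda_1$ within $\Delta$ with probability $2/3$, for every $A\in\mathcal A$, has cost at least $d^{-\varepsilon}T^*$.*

Apply Theorem 1 with $\varepsilon/2$, $\theta=3\Delta$ and $\eta=1/10$. Since $T^*\le 2d^3/((n+d)\Delta^2)$, a cheaper protocol satisfies (1). With high probability, the matrices drawn from $\mu_0$ and $\mu_1$ lie in $\mathcal A$, and their top eigenvalues lie in intervals at distance at least $2.4\Delta$. The estimator would thus contradict (b).

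Taking $\theta$ to be a large constant and $\eta=1/\theta$ gives a multiplicative version. For $n\le d^{1-\varepsilon}$, approximating $\lambda_1$ within *any* constant factor, for general $A$, takes $d^{2-\varepsilon}$ bits.

**Corollary 3.** *There is $c=c(R,\varepsilon)>0$ such that the following holds for $1\le k_0<k_1\le cd$. Suppose we are promised that $A\in\mathcal A$, that $\Delta_k\ge\Delta$ for some $k\in[k_0,k_1]$, and that $\Delta_i\le\Delta/100$ for all other $i<\lfloor d/2\rfloor$. An $R$-round protocol of cost at most $d^{-\varepsilon}T^*$ finds $k$ with worst-case probability at most $1/(k_1-k_0+1)+2d^{-2}$.*

To see this, take $\theta=3\Delta$ and $\eta=1/2000$, choose $k$ uniformly, and draw $A$ from $\mu_k$.

## 3 Analysis: indistinguishable spectra

**Outline of the argument.** As in [12], the hard instances consist of random rank-one spikes on a Gaussian background. To defeat the local estimates of $\mathrm{Tr}(A^i)$ we match moments, a classical device in functional estimation [11].

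The proof has two steps. The first expresses the advantage of a protocol through a high matrix power of the gradient, applied to its acceptance probability. The second bounds this quantity. We integrate most factors of the power by parts against the background. This leaves a few isolated derivatives, separated by long products of Gaussian matrices. Each isolated derivative is controlled by the number of bits sent. Each long product would gain a factor $d^{-1/2}$ if it were independent of the messages. The main new point is that the independence we need follows from the same bound for protocols with one round fewer.

**Conventions.** By averaging over the coins, we may assume that the protocol is deterministic. It has at most $2^T$ transcripts. Machines that have not yet spoken are interchangeable, so we may assume that there are $m\le T$ machines.

From now on the ambient dimension is $2d$. For odd dimension, append an independent coordinate of variance one. This changes the hypotheses by constant factors, which we absorb by decreasing $\varepsilon$ or adjusting constants.

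For $H\in\mathbb R^{d\times d}$, machine $j$ holds
$$(G_j,Y_j),\qquad Y_j=HG_j+Z_j,$$
where $G_j,Z_j$ are independent $d\times n$ standard Gaussian matrices. These are $n$ samples with covariance
$$A_H=\begin{pmatrix}I&H^T\\ H&I+HH^T\end{pmatrix}.$$
The eigenvalues of $A_H$ are $\Lambda(y)^{\pm1}$, where $y$ ranges over the singular values of $H$. We write $\mathbb E_H$ for expectation with $H$ fixed. A *Ginibre matrix* is a $d\times d$ matrix with i.i.d. $N(0,1/d)$ entries.

We use three standard facts.

- **(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$ [5]. Thus $\mathbb E\|W\|^2\le C$ for Ginibre $W$. For $\nu\le d$, the $L^\nu$ norms of $\|G_j\|^2$ and $\|G_j\|_F^2$ are at most $C(n+d)$ and $Cnd$.
- **(F2)** A polynomial $P$ of degree $s$ in standard Gaussians satisfies $\|P\|_{L^\nu}\le\nu^{s/2}\|P\|_{L^2}$ for $\nu\ge2$ [13]. The Hermite tensor of order $s$ of a standard Gaussian vector $Z$ satisfies $\mathbb E\langle\Psi,\mathrm{He}_s(Z)\rangle^2\le s!\|\Psi\|^2$.
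- **(F3)** If $Z,Z'$ are independent standard Gaussian matrices with $d$ rows, then $Z\Theta Z'^T$ has centered uncorrelated entries of variance $\|\Theta\|_F^2$. Multiplying an independent matrix by it scales the expected squared Frobenius norm by $d\|\Theta\|_F^2$.

### 3.1 Analyzing the spikes

Let $D=(\partial/\partial H_{ac})_{a,c}$, a $d\times d$ matrix of commuting differential operators. For odd $\ell$, let $P_\ell=D^TDD^T\cdots D^T$, with $\ell$ factors. For a smooth function $f$ with bounded derivatives, define
$$\Gamma_{\ell,\sigma}(f)=\Big(\frac\sigma d\Big)^{\ell}\ \sup_{H_0}\ \max_{a,c}\ \big|\mathbb E\,[(P_\ell)_{ac}f](H_0+\sigma W)\big|,$$
where $W$ is Ginibre.

**Lemma 4.** *Let $\theta_1,\dots,\theta_N:[0,1]\to[0,\theta]$ be $C^1$ functions such that $\sum_i\theta_i(z)^{2r}$ is constant in $z$ for $r=1,\dots,p$. Let*
$$H(z)=\sigma W+\sum_i\theta_i(z)u_iv_i^T,$$
*where $W$ is Ginibre, $u_i,v_i\sim N(0,I/d)$, and all of these are independent. Then*
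$$|\mathbb Ef(H(1))-\mathbb Ef(H(0))|\le \frac{d^2}{\sigma}\Big(\frac\theta\sigma\Big)^{2p}\,\Gamma_{2p+1,\sigma}(f)\sum_i\int_0^1|\theta_i'|.$$

*Proof.* All derivatives of $f$ below are evaluated at $H(z)$. We have
$$\frac{d}{dz}\mathbb Ef=\sum_i\theta_i'\,\mathbb E[u_i^TDv_i\,f].$$
Let $Q$ be any matrix of differential operators with constant coefficients. Gaussian integration by parts in $u_i$, and in $v_i$, gives
$$\mathbb E[u_i^TQv_i\,f]=\frac{\theta_i}d\mathbb E[v_i^TD^TQv_i\,f],\qquad
\mathbb E[v_i^TQv_i\,f]=\frac1d\mathbb E[\mathrm{Tr}(Q)f]+\frac{\theta_i}d\mathbb E[u_i^TDQv_i\,f].$$
Applying these alternately, $p$ times each,
$$\mathbb E[u_i^TDv_i\,f]=\sum_{r=1}^p\frac{\theta_i^{2r-1}}{d^{2r}}\mathbb E[\mathrm{Tr}((D^TD)^r)f]+\Big(\frac{\theta_i}d\Big)^{2p}\mathbb E[v_i^TP_{2p+1}u_i\,f].$$
The expectations in the sum do not depend on $i$, and $\sum_i\theta_i'\theta_i^{2r-1}=0$. So these terms cancel. In the last term, condition on all the vectors and use $\mathbb E\|u_i\|_1\|v_i\|_1\le d$. This bounds it by $(\theta/d)^{2p}\,d\,(d/\sigma)^{2p+1}\Gamma_{2p+1,\sigma}(f)$. Now integrate over $z$. $\square$

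### 3.2 Analyzing the messages

The induction over rounds needs a class of tests that also see the data of a few machines, with part of the noise removed.

Put $\kappa=\sqrt{R+1}$, and write $Z_j=(Z_j^0+\dots+Z_j^R)/\kappa$ with independent standard Gaussian summands. Let
$$Y_j^t=HG_j+(Z_j^0+\dots+Z_j^t)/\kappa,\qquad \mathcal R_j^t=(G_j,Y_j^t,Z_j^{t+1},\dots,Z_j^R).$$
The *record* $\mathcal R_j^t$ determines the data of machine $j$, and $\mathcal R_j^{t-1}$ determines $\mathcal R_j^t$. Let $\Pi_t$ be the transcript of the first $t$ rounds, with $\Pi_0$ empty.

A *$(t,b)$-statistic* is a function $g$ of $\Pi_t$ and $(\mathcal R_j^t)_{j\in J}$, where $J$ is a fixed set of at most $b$ machines. The function itself may not depend on $H$. We set
$$f_g(H)=\mathbb E_Hg,\qquad \|g\|_*=\sup_H(\mathbb E_Hg^2)^{1/2},$$
and require $\|g\|_*<\infty$.

**Theorem 5.** *Assume (1) and $d^{-1/\varepsilon}\le\theta\le1/\varepsilon$. For all $0\le t\le R$, $b\ge0$ and $K\ge1$, there are an odd $\ell$ and a constant $C$, depending only on $R,\varepsilon,t,b,K$, such that*
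$$\Gamma_{\ell,\sigma}(f_g)\le Cd^{-K}\|g\|_*$$
*for every $(t,b)$-statistic $g$ and every $\sigma\in(0,\theta]$.*

In the rest of Section 3, constants $C$ never depend on $d,n,T,\theta,\sigma,H$ or the protocol. The hypotheses give $n,m\le d^{3+2/\varepsilon}$ and
$$U:=T(n+d)+nd^2\le 2d^{3-\varepsilon}/\theta^2.\tag{2}$$

We begin by differentiating $f_g$. Replacing $H$ by $H+E$ has the same effect on $\mathcal R_j^t$ as adding $\kappa EG_j$ to $Z_j^t$. So, with $\Xi_j=\kappa Z_j^tG_j^T$,
$$f_g(H+E)=\mathbb E_H\Big[g\prod_j\exp\big(\langle E,\Xi_j\rangle-\tfrac{\kappa^2}2\|EG_j\|_F^2\big)\Big].\tag{3}$$
Near $E=0$ the product is an analytic $L^2$-valued function of $E$, and it does not involve $H$. Hence $f_g$ is smooth, with bounded derivatives.

Let $\Xi_j^{(s)}$ be the $s$-th derivative at $E=0$ of the $j$-th factor. It is a tensor with $s$ slots, each indexed by a matrix entry, and we always measure it in the Euclidean norm. It is obtained from $\mathrm{He}_s(Z_j^t)$ by applying in each slot the map $Z\mapsto\kappa ZG_j^T$, which has norm $\kappa\|G_j\|$.

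Now let $t\ge1$. Let $\mathcal F$ be generated by all the pairs $(G_j,Y_j^{t-1})$ and by $(\mathcal R_j^{t-1})_{j\in J}$. Define the *scores*
$$S_j^s=\mathbb E_H[\Xi_j^{(s)}\mid\mathcal F,\Pi_t].$$
For a map $\alpha:[q]\to[m]$, let $\mathcal S_\alpha$ be the tensor product that places $S_j^{|\alpha^{-1}(j)|}$ in the slots $\alpha^{-1}(j)$, for each $j$ in the range of $\alpha$. Let $\mathcal S=\sum_\alpha\mathcal S_\alpha$.

The next lemma is a form of the classical level-$s$ inequality [13]. Its first-order case underlies the Fisher information bounds of Barnes et al. [1].

**Lemma 6.** *Let $X$ be a random vector such that, for every unit $\Psi$, the variable $\langle\Psi,X\rangle$ is a Gaussian polynomial of degree at most $s$ with $L^2$ norm at most $v$. If $\Pi$ takes at most $2^T$ values, $T\ge1$, then for $\nu\ge2$,*
$$\mathbb E\,\|\mathbb E[X\mid\Pi]\|^\nu\le2\big(v(\nu T)^{s/2}\big)^\nu.$$

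**Lemma 7.** *For $t\ge1$ and every $H$:*

*(i) $\nabla^qf_g(H)=\mathbb E_H[g\,\mathcal S]$.*

*(ii) $S_j^s$ is a function of $\Pi_{t-1}$ and $\mathcal R_j^{t-1}$ that does not depend on $H$. For fixed $\nu$, its entries have $L^\nu$ norm at most $C(n+d)^{s/2}$.*

*(iii) Under the hypotheses of Theorem 5, $\mathbb E_H\|\mathcal S\|^2\le CU^q$.*

Both lemmas are proved in Section A. Part (ii) is what removes a round.

*Proof of Theorem 5.* We use induction on $t$.

**No rounds.** For $t=0$, only the factors with $j\in J$ are needed in (3). Let $G$ be the concatenation of these $G_j$, and let $\ell=2p+1$.

By (3), $(P_\ell)_{ac}f_g$ is the expectation of $g$ times a variable $\langle\Psi,\mathrm{He}_\ell(Z)\rangle$, where $Z=(Z_j^0)_{j\in J}$ and $\Psi$ depends on $G$. Given $G$, the number $\|\Psi\|^2$ is the second moment of the $(a,c)$ entry of $\Xi_{[1]}^T\Xi_{[2]}\Xi_{[3]}^T\cdots\Xi_{[\ell]}^T$, where the $\Xi_{[r]}$ are conditionally independent copies of $\kappa ZG^T$. Applying (F3) to the last $p$ pairs of factors,
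$$\|\Psi\|^2\le\kappa^2d\|G\|_F^2\,\big(\kappa^4d\|G^TG\|_F^2\big)^p.$$
We have $\|G^TG\|_F\le\|G\|\|G\|_F$. By Cauchy–Schwarz, (F1) and (F2),
$$\Gamma_{\ell,\sigma}(f_g)^2\le C\|g\|_*^2\,\sigma^2n\Big(\frac{\sigma^2n}{d}\cdot\frac{\sigma^2(n+d)}d\Big)^p\le C\|g\|_*^2\,d^{1-\varepsilon p}.$$
It suffices to take $p\ge(2K+1)/\varepsilon$.

**Parameters for $t\ge1$.** Let $q=\lceil2K/\varepsilon\rceil$. Choose $K'$, depending only on $q$ and $\varepsilon$, such that
$$m^{2q}d^{4q}(n+d)^q\le d^{K'}.$$
Let $L$ be the odd length given by the induction hypothesis for $(t-1,2q,K')$. Set $M=(q+1)L$ and $\ell=M+q$. Then $\ell$ is odd, and
$$P_\ell=P_L\,D\,P_L\,D\cdots D\,P_L,$$
with $q+1$ copies of $P_L$ and $q$ isolated copies of $D$.

**Separating the isolated derivatives.** Fix $H_0,a,c$. Put $\tau=\sigma/\sqrt M$, and realize $H=H_0+\sigma W$ as
$$H=H_0+\tau\sum_{i=0}^q\sum_{r=1}^LW_{ir},$$
with independent Ginibre matrices $W_{ir}$. Let $X_i=W_{i1}^TW_{i2}W_{i3}^T\cdots W_{iL}^T$, and let $x_i\in\mathbb R^{d^2}$ be $X_i$ flattened.

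Under the expectation, Gaussian integration by parts replaces a factor $D$ by $(d/\tau)W_{ir}$. Do this for all $M$ factors inside the copies of $P_L$, using a different $W_{ir}$ for each. With indices paired in their natural order,
$$\mathbb E[(P_\ell)_{ac}f_g](H)=(d/\tau)^M\,\mathbb E\big\langle e_a\otimes\nabla^qf_g(H)\otimes e_c,\ x_0\otimes\dots\otimes x_q\big\rangle.$$
Write $\widetilde{\mathcal S}=e_a\otimes\mathcal S\otimes e_c$. Lemma 7(i) and Cauchy–Schwarz give
$$\Gamma_{\ell,\sigma}(f_g)\le M^{M/2}\Big(\frac\sigma d\Big)^q\|g\|_*\sup_{H_0,a,c}V^{1/2},\qquad V=\mathbb E\big\langle\widetilde{\mathcal S},x_0\otimes\dots\otimes x_q\big\rangle^2.\tag{4}$$
Here we first draw the $W_{ir}$, and then the data given $H$. We will show that
$$V\le C(U/d)^q.\tag{5}$$
By (2), this bounds (4) by $C(\sigma^2U/d^3)^{q/2}\|g\|_*\le Cd^{-K}\|g\|_*$, as required.

Let $\mathbb E_{ir}$ integrate out $W_{ir}$ alone. Decompose
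$$x_ix_i^T=B_i+Q_i,\qquad Q_i=\prod_{r=1}^L(1-\mathbb E_{ir})\,x_ix_i^T.$$
Telescoping gives
$$\bigotimes_{i=0}^qx_ix_i^T=\bigotimes_{i=0}^qB_i+\sum_{i=0}^qB_0\otimes\dots\otimes B_{i-1}\otimes Q_i\otimes x_{i+1}x_{i+1}^T\otimes\dots\otimes x_qx_q^T.\tag{6}$$
The quantity $V$ is the expected quadratic form of this matrix at $\widetilde{\mathcal S}$.

**The first term of (6).** For a fixed matrix $\Psi$, the variable $\langle\Psi,X_i\rangle$ is linear in $W_{ir}$. Its coefficient has Frobenius norm at most $\|\Psi\|_F\prod_{r'\ne r}\|W_{ir'}\|$. Hence
$$\|\mathbb E_{ir}\,x_ix_i^T\|\le d^{-1}\prod_{r'\ne r}\|W_{ir'}\|^2.$$
The matrix $B_i$ is a signed sum of $2^L-1$ terms, each containing at least one $\mathbb E_{ir}$. So $\mathbb E\|B_i\|\le C/d$, by Jensen's inequality and (F1). The $B_i$ are independent. Conditioning on all the $W_{ir}$ and using Lemma 7(iii), the first term contributes at most
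$$\mathbb E\Big[\prod_i\|B_i\|\cdot\mathbb E_H\|\mathcal S\|^2\Big]\le Cd^{-q-1}U^q.$$

**The other terms of (6).** Fix $i$. Expand the quadratic form in coordinates, and expand both copies of $\mathcal S$ as sums over maps $\alpha$. We get at most $m^{2q}d^{4q}$ terms of the form
$$\mathbb E\big[\phi\cdot Q_i(a_1c_1,a_2c_2)\cdot g'\big].$$
Here $\phi$ depends only on the $W_{i'r}$ with $i'\neq i$, and $\mathbb E|\phi|\le C$. The factor $g'$ is an entry of some $\mathcal S_\alpha$ times an entry of some $\mathcal S_{\alpha'}$. By Lemma 7(ii) and Hölder's inequality, $g'$ is a $(t-1,2q)$-statistic with $\|g'\|_*\le C(n+d)^q$.

Averaging over the data replaces $g'$ by $f_{g'}(H)$. Condition on the $W_{i'r}$ with $i'\ne i$, so that $H=H_1+\tau\sum_rW_{ir}$ with $H_1$ fixed. The entry of $Q_i$ is a sum, over pairs of index paths, of products $\prod_r(w_rw_r'-\mathbb Ew_rw_r')$, where $w_r,w_r'$ are entries of $W_{ir}$. Integrating by parts twice turns each factor into $(\tau/d)^2$ times the two corresponding derivatives. Therefore
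$$\mathbb E\big[Q_i(a_1c_1,a_2c_2)f_{g'}(H)\big]=(\tau/d)^{2L}\,\mathbb E\big[(P_L)_{a_1c_1}(P_L)_{a_2c_2}f_{g'}\big](H).\tag{7}$$

The right side depends only on the law of $H$. So we may write $H=H_1+\tau'(W_0'+\dots+W_L')$, with new independent Ginibre matrices and $\tau'=\tau\sqrt{L/(L+1)}$. Integrate $(P_L)_{a_2c_2}$ by parts against $W_1',\dots,W_L'$. It becomes $(d/\tau')^L$ times an entry of their alternating product, and this entry has second moment $1/d$.

Now condition on $W_1',\dots,W_L'$, and apply the induction hypothesis to the average over $W_0'$. The absolute value of (7) is at most
$$(\tau/\tau')^{2L}\,\Gamma_{L,\tau'}(f_{g'})\le Cd^{-K'}(n+d)^q.$$
By the choice of $K'$, all these terms together contribute at most $C$. Since $U\ge d$, this proves (5). $\square$

### 3.3 Constructing the priors

*Proof of Theorem 1.* Apply Theorem 5 with $t=R$, $b=0$ and $K=6$, and write $\ell=2p+1$.

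Fix distinct $y_1,\dots,y_p\in(0,\eta/4)$. The map $y\mapsto(\sum_iy_i^{2r})_{r\le p}$ has a nonsingular Jacobian of Vandermonde type at this point. By the inverse function theorem, there are $\delta\in(0,1)$ and a $C^1$ map $y(\cdot):[0,\delta]^p\to(0,\eta/4)^p$ such that
$$\sum_iy_i(w)^{2r}=\sum_iy_i^{2r}-w_r\qquad(r\le p).$$

Let $h=\lfloor c_1d\rfloor$ for a small constant $c_1$, and let $0\le k\le\delta h$. In Lemma 4, take $\sigma=\eta\theta/8$ and use the following spikes:

- $k$ spikes of size $z\theta$;
- for each $i\le p$, $h$ spikes of size $\theta\,y_i\big(\tfrac kh(z^2,z^4,\dots,z^{2p})\big)$.

The first $p$ even power sums are constant in $z$. Let $\mu_k$ be the law of $A_{H(1)}$. For every $k$, the law of $A_{H(0)}$ is $\mu_0$.

For (a), note that there are at most $(p+1)c_1d$ spikes. If $c_1$ is small, (F1) gives the following with probability $1-e^{-\Omega(d)}$: $\|W\|\le3$, and the two matrices with columns $u_i$ and $v_i$ have singular values in $[1-\eta/8,1+\eta/8]$. The nonzero singular values of the spike part then equal the spike sizes up to factors $(1\pm\eta/8)^2$. The background moves each singular value by at most $3\eta\theta/8$. So $H(1)$ has $k$ singular values in $[(1-\eta)\theta,(1+\eta)\theta]$, and the rest are at most $\eta\theta$.

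For (b), let $g$ be the indicator of any set of transcripts. It is an $(R,0)$-statistic with $\|g\|_*\le1$. Also $\sum_i\int|\theta_i'|\le Cd\theta$. By Lemma 4 and Theorem 5, the expectations of $g$ under $\mu_k$ and $\mu_0$ differ by at most $Cd^3\cdot d^{-6}$. The triangle inequality finishes the proof. $\square$

## 4 A sharper bound for one round

Let $\rho=d/(n\Delta^2)$. Up to a constant, this is the number of machines used by Algorithm 1.

**Theorem 8.** *There is an absolute constant $C$ such that the following holds for large $d$. Suppose that $\Delta\le(\log d)^{-C}$ and $\rho\ge(\log d)^C$. A one-round protocol that estimates $\lambda_1$ within $\Delta$ with probability $2/3$, for every $A\in\mathcal A$, has cost*
$$T\ge T^*\,(\log d)^{-C(1+\log d/\log\rho)}.$$

The proof is in Section A.3. With one round, we can bound $V$ directly through a Gaussian posterior, and this lets $q$ grow with $d$.

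**The size of the loss.** If $\rho\ge d^{\varepsilon}$, the theorem matches Algorithm 1 up to a factor $\mathrm{polylog}(d/\Delta)$. If $\rho\ge(\log d)^{2C/\varepsilon}$, it still gives $T\ge d^{-\varepsilon}T^*$.

**Summaries of $k$ vectors.** Suppose that $\rho\ge d^\varepsilon$ and that each machine sends $k$ vectors at logarithmic precision. Up to polylogarithmic factors, at least $\rho\min(n,d)/k$ machines are needed. Shortening the messages of Algorithm 1 by some factor therefore increases the amount of data required by essentially the same factor, for every summary and every method of aggregation.

## A Supplementary material: missing proofs

### A.1 Proof of Lemma 6

Let $\{\Pi=\pi\}$ have probability $w_\pi>0$, and let $\Psi$ be a unit vector in the direction of $\mathbb E[X\mid\Pi=\pi]$. Hölder's inequality with exponent $\nu T$, followed by (F2), gives
$$\|\mathbb E[X\mid\Pi=\pi]\|\le w_\pi^{-1/(\nu T)}\|\langle\Psi,X\rangle\|_{L^{\nu T}}\le w_\pi^{-1/(\nu T)}\,v(\nu T)^{s/2}.$$
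Raise this to the power $\nu$ and average over $\pi$. By concavity, $\sum_\pi w_\pi^{1-1/T}\le(2^T)^{1/T}=2$. $\square$

### A.2 Proof of Lemma 7

**Parts (i) and (ii).** Given $\mathcal F$, the blocks $N_j=(Z_j^t,\dots,Z_j^R)$ with $j\notin J$ are independent standard Gaussians, whatever $H$ is.

We use the rectangle property of protocols [10]. The event $\{\Pi_t=\pi\}$ is the intersection, over $j$, of the events that machine $j$ sends its messages in $\pi$ when shown the preceding rounds of $\pi$. Given $\mathcal F$, the $j$-th event involves only $N_j$, and it is already decided if $j\in J$. So given $(\mathcal F,\Pi_t)$, the $N_j$ remain independent, and each is a standard Gaussian conditioned on its own event.

Differentiate (3) by the product rule, and condition on $(\mathcal F,\Pi_t)$. The statistic $g$ is then fixed, and the conditional expectations factor over the machines. This proves (i).

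For $j\notin J$, the set to which $N_j$ is conditioned is determined by $G_j$, $Y_j^{t-1}$, $\Pi_{t-1}$, and the message of machine $j$ in round $t$. That message is itself a function of $\Pi_{t-1}$ and $\mathcal R_j^{t-1}$. For $j\in J$, we have $S_j^s=\Xi_j^{(s)}$, a function of $\mathcal R_j^{t-1}$. Neither description involves $H$.

Given $G_j$, each entry of $\Xi_j^{(s)}$ has $L^\nu$ norm at most $C\|G_j\|^s$, by (F2). Jensen's inequality and (F1) now give (ii).

**Part (iii).** We first show that for fixed $s\ge1$ and $\nu\ge2$,
$$\Big\|\Big(\sum_j\|S_j^s\|^2\Big)^{1/2}\Big\|_{L^\nu}\le CU^{s/2},\qquad\Big\|\,\big\|\sum_jS_j^s\big\|\,\Big\|_{L^\nu}\le CU^{s/2}.\tag{8}$$

For $j\in J$, apply (F2) to each entry and use Minkowski's inequality. Given $G_j$, the $L^\nu$ norm of $\|\Xi_j^{(s)}\|$ is at most $C(d\|G_j\|_F^2)^{s/2}$. So these at most $b$ machines contribute $C(nd^2)^{s/2}$ to each quantity in (8).

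For $j\notin J$ and $0\le t'\le t$, let $S_{j,t'}^s=\mathbb E_H[\Xi_j^{(s)}\mid\mathcal F,\Pi_{t'}]$. Note that $S_{j,0}^s=0$. Apply Lemma 6, conditionally on $\mathcal F$, to the direct sum $X=(\Xi_j^{(s)})_{j\notin J}$. Its components are independent and centered, so we may take $v=\sqrt{s!}\,(\kappa\max_j\|G_j\|)^s$. Since $m$ is polynomial in $d$, (F1) bounds each fixed $L^\nu$ norm of $\max_j\|G_j\|^2$ by $C(n+d)$. Hence
$$\Big\|\Big(\sum_{j\notin J}\|S_{j,t'}^s\|^2\Big)^{1/2}\Big\|_{L^\nu}\le C\,(T(n+d))^{s/2}.\tag{9}$$
The case $t'=t$ gives the first bound in (8).

For the second bound, start from $\mathcal F$ and reveal the messages one at a time, round by round. The conditional expectations of $\sum_{j\notin J}\Xi_j^{(s)}$ form a martingale starting at zero. The rectangle property also holds for partial transcripts. So the message of machine $j$ in round $t'$ changes only the $j$-th summand, from $S_{j,t'-1}^s$ to $S_{j,t'}^s$. The sum of the squared norms of the increments is therefore at most
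$$4\sum_{t'\le t}\sum_{j\notin J}\|S_{j,t'}^s\|^2.$$
Burkholder's inequality [3] states that a Hilbert-valued martingale starting at zero, with increments $\xi_i$, has $L^\nu$ norm at most $(\nu-1)\|(\sum_i\|\xi_i\|^2)^{1/2}\|_{L^\nu}$. Together with (9), this proves (8).

Now group the maps $\alpha$ by the partition of $[q]$ that they induce. For a fixed partition, we sum over distinct machines $j_1,j_2,\dots$, one for each block. Expand the indicator of distinctness as $\prod_{i<i'}(1-\mathbf 1\{j_i=j_{i'}\})$. This writes $\mathcal S$ as a signed sum of a number of tensors that depends only on $q$. Up to the order of the slots, each is a tensor product of factors
$$\sum_jS_j^{s_1}\otimes\dots\otimes S_j^{s_i},$$
and the orders in all its factors add up to $q$.

A factor with $i=1$ is covered by the second bound in (8). A factor with $i\ge2$ has norm at most $\prod_{r\le i}(\sum_j\|S_j^{s_r}\|^2)^{1/2}$, which is covered by the first. Hölder's inequality gives $\mathbb E_H\|\mathcal S\|^2\le CU^q$. $\square$

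### A.3 Proof of Theorem 8

All constants in this proof are absolute. Set
$$q=\lceil4\log d\rceil,\qquad L=1+2\Big\lceil\frac{4\log d}{\log\rho}\Big\rceil,\qquad \sigma=\Delta/6.$$
Let $M=(q+1)L$, $\tau=\sigma/\sqrt M$, and $\ell=M+q=2p+1$. Then $\ell\le3qL=O(\log^2d)$. Since $\rho\ge q^2$,
$$(q\sigma^2n/d)^{(L-1)/2}\le\rho^{-(L-1)/4}\le d^{-2}.\tag{10}$$

Let $g$ be the indicator of a set of transcripts, so that $R=t=1$ and $J=\emptyset$. Discard the silent machines, and let machine $j$ send $T_j\ge1$ bits. Inequality (4) used only Lemma 7(i), so it applies here. We claim that
$$V\le C^M\big(q^2T(n+d)/d\big)^q.\tag{11}$$

**Reducing to $q$ machines.** Condition on all the $W_{ir}$ and all the $(G_j,Y_j^0)$. The scores of different machines are then independent and centered. So terms $\mathcal S_\alpha$ whose maps have different ranges give orthogonal contributions to $V$. At most $q^q$ maps share a range. Hence
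$$V\le q^q\sum_\alpha V_\alpha,\qquad V_\alpha=\mathbb E\langle e_a\otimes\mathcal S_\alpha\otimes e_c,\ x_0\otimes\dots\otimes x_q\rangle^2.$$

Fix $\alpha$. Let $G$ and $Y^0$ be the concatenations of the $G_j$ and the $Y_j^0$ over its range. Split the noise in $Y^0$ into $M$ independent parts:
$$Y^0=H_0G+\sum_{i,r}O_{ir},\qquad O_{ir}=\tau W_{ir}G+N_{ir}/\sqrt{2M},$$
where the $N_{ir}$ are standard Gaussian. Let $\mathcal O$ be generated by $G$ and all the $O_{ir}$. Given $\mathcal O$, the $W_{ir}$ are independent of each other and of $\mathcal S_\alpha$. Thus, with $\omega_i=\|\mathbb E[x_ix_i^T\mid\mathcal O]\|$,
$$V_\alpha\le\mathbb E\Big[\mathbb E[\|\mathcal S_\alpha\|^2\mid\mathcal O]\prod_{i=0}^q\omega_i\Big].\tag{12}$$
Lemma 6 with $\nu=2$, applied to each machine separately, gives
$$\mathbb E[\|\mathcal S_\alpha\|^2\mid\mathcal O]\le\prod_{i=1}^q8q\,T_{\alpha(i)}\|G_{\alpha(i)}\|^2.\tag{13}$$

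**The posterior of a long product.** We have
$$\omega_i\le\|\mathrm{Cov}(x_i\mid\mathcal O)\|+\|\mathbb E[X_i\mid\mathcal O]\|_F^2.$$
Given $\mathcal O$, each $W_{ir}$ is Gaussian with covariance at most $1/d$ times the identity. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of the expected variances in each variable. Applied to $\langle\Psi,X_i\rangle$, it gives
$$\|\mathrm{Cov}(x_i\mid\mathcal O)\|\le\frac1d\sum_r\prod_{r'\ne r}\mathbb E[\|W_{ir'}\|^2\mid\mathcal O].$$
Given $G$, this has expectation at most $C^L/d$.

Given $G$, the posterior means $\mathbb E[W_{ir}\mid\mathcal O]$ are independent. Each is distributed as a Ginibre matrix times $\Theta^{1/2}$, where
$$\Theta=I-(I+2\sigma^2GG^T/d)^{-1}.$$
We have $0\preceq\Theta\preceq I$, so $\|\Theta\|_F^2\le\mathrm{Tr}\,\Theta\le2\sigma^2\|G\|_F^2/d$. The matrix $\mathbb E[X_i\mid\mathcal O]$ is the alternating product of these means. Its first factor has expected squared Frobenius norm at most $d$. By (F3), each further pair of factors multiplies this by $\|\Theta\|_F^2/d$. Therefore
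$$\mathbb E[\omega_i\mid G]\le\frac{C^L}d+d\Big(\frac{2\sigma^2\|G\|_F^2}{d^2}\Big)^{(L-1)/2}.$$
By (F1) and (10), the right side has $L^{2q+1}$ norm at most $C^L/d$, for a larger $C$.

The $\omega_i$ are independent given $G$. So (12), (13) and Hölder's inequality give
$$V_\alpha\le(C^L/d)^{q+1}\prod_{i=1}^qCq\,T_{\alpha(i)}(n+d).$$
Summing over $\alpha$ proves (11). By (4),
$$\Gamma_{\ell,\sigma}(f_g)\le(CM)^{M/2}\,(q^2T/T^*)^{q/2}.\tag{14}$$

**The two priors.** We use shifted Chebyshev nodes. Let $N=p+1$, $\theta=12N^2\Delta$, and
$$\theta_i(z)^2=\frac{\theta^2}3\Big(2+\cos\frac{\pi z+2\pi i}N\Big),\qquad i=1,\dots,N.$$
The hypothesis on $\Delta$ gives $\theta\le1/2$. The sum of a trigonometric polynomial of degree less than $N$ over $N$ equally spaced angles does not depend on the starting angle. So the first $p$ even power sums are constant. Also $|\theta_i'|\le\theta/N$.

The largest spike is $\theta$ at $z=0$. Since $1-\cos(\pi/N)\ge2/N^2$, it is at most $\theta(1-1/(3N^2))=\theta-4\Delta$ at $z=1$. By (F1), with probability $1-o(1)$ the norm of $H(z)$ is within $3\sigma+O(\theta d^{-1/4})\le3\Delta/4$ of the largest spike. On this event $A_{H(z)}\in\mathcal A$, and the top eigenvalues at $z=0$ and $z=1$ lie in intervals at distance at least $2.5\Delta$. An estimator as in the theorem therefore yields a test with advantage $1/3-o(1)$.

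On the other hand, Lemma 4 and (14) bound the advantage of any test by
$$d^2(\theta/\sigma)^\ell\,\Gamma_{\ell,\sigma}(f_g)\le d^2\big((\log d)^{C'L}\,T/T^*\big)^{q/2},$$
because $\theta/\sigma$ and $M$ are polylogarithmic and $\ell\le3qL$. If $T\le e^{-2}T^*(\log d)^{-C'L}$, this is at most $d^2e^{-q}\le d^{-2}$, a contradiction. Since $L\le3+8\log d/\log\rho$, the theorem follows. $\square$
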